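\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SRIC}{\operatorname{SRIC}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}

\title{Polar Coordinates and a Short Proof that the\\ Sharpe Information Criterion is Unbiased}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Paulsen and S\"ohl proved that their Sharpe Ratio Information Criterion (SRIC) estimates the out-of-sample Sharpe ratio of an optimized portfolio without bias. We give (1) a proof that takes one derivative in one variable. The in-sample Sharpe ratio and the fitted portfolio are polar coordinates of the estimated mean return, and the error of SRIC is proportional to the radial logarithmic derivative of their density. The same line shows (2) that SRIC remains unbiased conditionally on the fitted portfolio.
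\end{abstract}

\section{Introduction}

The \textit{Sharpe ratio} of a strategy is its mean excess return per unit of volatility. An investor who picks the portfolio with the best Sharpe ratio in a backtest should expect less from it afterwards. Some of the measured performance is luck to which the weights were tuned (noise fit), and the tuned weights differ from the best ones (estimation error). How much should she deduct?

\citet[Theorem 3.1]{ps} give an exact answer for Gaussian noise with known covariance. If $\hat\rho$ is the best Sharpe ratio over portfolios of $k+1\geq2$ assets in $T$ years of data, then
\[
\SRIC=\hat\rho-\frac{k}{T\hat\rho}
\]
has the same expectation as the out-of-sample Sharpe ratio $\hat\tau$ of the fitted portfolio. With four assets and twelve years of data, for instance, a backtest value of $1$ is marked down to $0.75$.

Their proof splits the bias into $k+1$ Cartesian terms, integrates each by parts, computes the partial derivatives of the vector field $x/\norm{x}$ and adds up the results. This amounts to the identity of \citet{stein} for that field, and it is the simplest earlier proof we know of.

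We replace these steps by a single one. Take as coordinates the in-sample Sharpe ratio $r$ and the fitted portfolio, scaled to unit volatility. The out-of-sample Sharpe ratio $\tau$ depends on the portfolio alone. The joint density of the two coordinates is a constant times $r^ke^{Tr\tau-Tr^2/2}$, and
\[
\frac1T\,\frac{d}{dr}\Big(r^ke^{Tr\tau-Tr^2/2}\Big)
=\Big(\tau-\underbrace{\Big(r-\frac{k}{Tr}\Big)}_{\SRIC}\Big)\,
\underbrace{\vphantom{\Big(}r^ke^{Tr\tau-Tr^2/2}}_{\text{density}}.
\]
The left side integrates to zero over $r>0$, hence so does the right side. This is the theorem.

The ingredients are not new. \citet[Lemma 1]{ybjl} give the density of the length of a Gaussian vector conditional on its direction. Working on group-sparse regression, they use it to obtain exact confidence bounds for the quantity that is $\hat\tau$ in our setting. Estimating the natural parameter of an exponential family by differentiating its density is classical, see \citet{hudson} and \citet[Section 1.2]{efron}. Our contribution is the observation that these two ideas together produce SRIC. Neither is quoted in the proof, which uses only calculus.

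Later work on the out-of-sample Sharpe ratio pursues other questions. \citet{pav} builds approximate confidence bounds of the same shape as SRIC. \citet{kwz} obtain exact distributions of the in-sample and out-of-sample Sharpe ratios of the sample tangency portfolio. \citet{jmm} approximate both ratios for linear predictive models.

Section~\ref{sec:setup} fixes the notation, and Section~\ref{sec:main} states the theorem and its conditional version. Section~\ref{sec:ext} records a by-product and Section~\ref{sec:concl} concludes. The appendix contains the proofs and a comparison with the original argument.

\section{Set-Up}\label{sec:setup}

We use the model of \citet{ps}. Let $k\geq0$ be an integer and $T>0$. There are $k+1$ return streams with an arbitrary unknown mean $\mu\in\R^{k+1}$ and a known covariance matrix $\Sigma$ of full rank. The investor observes
\[
\hat\mu=\mu+\nu,\qquad \nu\sim N\big(0,\tfrac1T\Sigma\big).
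\]

\begin{definition}[Sharpe ratios]
A portfolio $\theta\in\R^{k+1}\setminus\{0\}$ has in-sample and out-of-sample Sharpe ratios
\[
\rho(\theta)=\frac{\hat\mu^\top\theta}{\sqrt{\theta^\top\Sigma\theta}},
\qquad
\tau(\theta)=\frac{\mu^\top\theta}{\sqrt{\theta^\top\Sigma\theta}}.
\]
\end{definition}

Multiplying $\theta$ by a positive number changes neither ratio, so nothing is lost by fixing the volatility.

\begin{notation}
Among the portfolios with $\theta^\top\Sigma\theta=1$, let $\hat\theta$ maximize $\rho$ and let $\theta^*$ maximize $\tau$. Write $\hat\rho=\rho(\hat\theta)$, $\hat\tau=\tau(\hat\theta)$ and $\tau^*=\tau(\theta^*)$.
\end{notation}

We disregard the null event $\hat\mu=0$. Outside it, $\hat\theta$ is unique and $\hat\rho>0$.

\begin{definition}
Noise fit, estimation error and noise are, in this order,
\[
\mathcal N=\hat\rho-\rho(\theta^*),\qquad
\mathcal E=\tau^*-\hat\tau,\qquad
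\mathcal U=\rho(\theta^*)-\tau^*.
\]
\end{definition}

Their sum telescopes:
\begin{equation}\label{eq:tel}
\mathcal N+\mathcal E+\mathcal U=\hat\rho-\hat\tau.
\end{equation}

\section{Main Theorem}\label{sec:main}

\begin{theorem}[Paulsen and S\"ohl]\label{thm:main}
In the set-up of Section~\ref{sec:setup} with $k\geq1$, the variables $\hat\tau$, $\hat\rho$ and $1/\hat\rho$ are integrable, and
\[
\E[\hat\tau]=\E\Big[\hat\rho-\frac{k}{T\hat\rho}\Big].
\]
Equivalently, by \eqref{eq:tel},
\[
\E[\mathcal N+\mathcal E+\mathcal U]=\E\Big[\frac{k}{T\hat\rho}\Big].
\]
\end{theorem}

Appendix~\ref{app:main} contains the proof. It also explains why $k+1$ assets cost only $k$ units of penalty. The portfolios of unit volatility form a sphere of dimension $k$. This puts the factor $r^k$ into the volume element, and the penalty is $1/T$ times its logarithmic derivative $k/r$.

The cancellation in the proof takes place for each portfolio separately. We therefore get a stronger statement, which we have not seen recorded, with no further computation.

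\begin{theorem}[Unbiasedness given the portfolio]\label{thm:cond}
For $k\geq1$, almost surely
\[
\E\big[\SRIC\,\big|\,\hat\theta\,\big]=\hat\tau.
\]
\end{theorem}

For example, suppose that the investor trades only when all fitted weights have the signs she expected. Then SRIC is still unbiased among the portfolios that she trades.

\section{Extensions}\label{sec:ext}

Suppose instead that she trades only when the backtest clears a hurdle $a$. The radial integral then starts at $a$, and its boundary term gives the bias.

\begin{theorem}[Bias caused by a hurdle]\label{thm:hurdle}
Let $k\geq0$ and $a\geq0$, and let $f$ be the density of $\hat\rho$, taken continuous on $[0,\infty)$. Then
\[
\E\big[(\SRIC-\hat\tau)\,\mathbf 1_{\{\hat\rho>a\}}\big]=\frac{f(a)}{T}.
\]
For $k=0$ this gives $\E[\SRIC-\hat\tau]=\sqrt{2/(\pi T)}\;e^{-T(\tau^*)^2/2}$.
\end{theorem}

The last formula shows that the assumption $k\geq1$ in Theorem~\ref{thm:main} cannot be dropped.

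\section{Conclusion}\label{sec:concl}

SRIC is unbiased because, for each fitted portfolio, the density of the in-sample Sharpe ratio vanishes at zero and at infinity. Differentiating that density both finds the estimator and proves the theorem.

\section{Appendix}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
Passing to $\Sigma^{1/2}\theta$, $\Sigma^{-1/2}\mu$ and $\Sigma^{-1/2}\hat\mu$ turns $\Sigma$ into the identity and preserves both Sharpe ratios. The Cauchy--Schwarz inequality then gives $\hat\rho=\norm{\hat\mu}$ and $\hat\theta=\hat\mu/\norm{\hat\mu}$. These are the polar coordinates of $\hat\mu\sim N(\mu,\frac1TI)$.

The volume element is $r^k\,dr\,d\theta$, with $d\theta$ the surface measure on the unit sphere $S^k\subset\R^{k+1}$, and $\norm{r\theta-\mu}^2=r^2-2r\tau(\theta)+\norm{\mu}^2$. So $(\hat\rho,\hat\theta)$ has the density
\[
p(r,\theta)=c\,r^k\,e^{Tr\tau(\theta)-Tr^2/2},
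\qquad c=\big(\tfrac{T}{2\pi}\big)^{(k+1)/2}e^{-T\norm{\mu}^2/2}.
\]
Since $k\geq1$, it vanishes at $r=0$ as well as for $r\to\infty$. Hence, for every $\theta\in S^k$,
\begin{equation}\label{eq:ray}
\int_0^\infty\Big(\tau(\theta)-r+\frac{k}{Tr}\Big)\,p(r,\theta)\,dr
=\frac1T\int_0^\infty\frac{\partial p}{\partial r}(r,\theta)\,dr=0.
\end{equation}
Each of $|\tau|p$, $rp$ and $p/r$ is at most a fixed polynomial in $r$ times $e^{Tr\norm{\mu}-Tr^2/2}$. Thus $\hat\tau$, $\hat\rho$ and $1/\hat\rho$ are integrable, and integrating \eqref{eq:ray} over $\theta$ gives $\E[\hat\tau-\hat\rho+k/(T\hat\rho)]=0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:cond}}

\begin{proof}
Dividing \eqref{eq:ray} by the marginal density $\int_0^\infty p(r,\theta)\,dr>0$ gives $\E[\SRIC\mid\hat\theta=\theta]=\tau(\theta)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:hurdle}}

\begin{proof}
The formula for $p$ also holds for $k=0$. In that case $S^0=\{-1,1\}$ carries the counting measure and the term $k/(Tr)$ is absent. For any $k\geq0$, start the integrals in \eqref{eq:ray} at $a$. Their value becomes $-p(a,\theta)/T$. Integrating over $\theta$ proves the first claim, as $f(a)=\int_{S^k}p(a,\theta)\,d\theta$. For $k=0$ and $a=0$ we have $f(0)=2c$ and $\norm{\mu}=\tau^*$, which proves the second.
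\end{proof}

\subsection{Relation to the Proof of Paulsen and S\"ohl}

Both proofs begin with the reduction to $\Sigma=I$. In its most compact form, the original one continues with $g(x)=x/\norm{x}$ and
\[
\E[\hat\rho-\hat\tau]=\E\big[\nu^\top g(\hat\mu)\big]
=\frac1T\,\E\big[\operatorname{div}g(\hat\mu)\big]
=\E\Big[\frac{k}{T\hat\rho}\Big].
\]
Three pieces of work stand behind this display.
\begin{enumerate}
\item[i)] The middle equality is Stein's identity. It is proved by conditioning on all coordinates but one and integrating by parts in the remaining one.
\item[ii)] The identity is applied to a field that is discontinuous at the origin and has unbounded derivatives. One must either discard the coordinate lines through the origin as a null set, or quote a version for weakly differentiable fields and verify its hypotheses.
\item[iii)] The last equality requires computing $\partial_ig_i=\norm{x}^{-1}-x_i^2\norm{x}^{-3}$ and summing over $i$.
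\end{enumerate}

None of these occurs in Appendix~\ref{app:main}. Both arguments ultimately integrate a derivative to zero, but in polar coordinates $g$ is just the coordinate direction $\partial/\partial r$. There is then no vector field to differentiate, no sum over coordinates and no singularity. The only function differentiated is a monomial times a Gaussian. In exchange we use the polar volume element, which is also the standard tool for checking in ii) that $1/\norm{x}$ is locally integrable. Finally, the Cartesian integrations mix different fitted portfolios, whereas \eqref{eq:ray} holds the portfolio fixed. This is why the shorter argument gives Theorem~\ref{thm:cond} as well.

\end{document}
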